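# Identifiable Quantification with Discretized Black-Box Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian quantification estimates class prevalences from the counts of a classifier with finitely many outputs, so a probabilistic classifier is first discretized by partitioning the probability simplex. We ask how informative a calibrated classifier must be for a partition fixed in advance to keep the prevalences identifiable. Suppose that a fraction $\lambda$ of every label shift, measured in $\chi^2$ divergence, is visible in the classifier's output. As the number $L$ of classes grows, we determine the exact fraction guaranteed by the best partition into $K$ cells. It is $(2\lambda-1)_+$ for $L\ll K\ll L^2$, and it is $(3\lambda-1)_+/2$ throughout the range $L^2\ll K\le e^{o(L)}$. Thus the two most probable classes, with rounded probabilities, are as useful in the worst case as any partition of subexponential size. The sharp thresholds for identifiability are $\lambda=1/2$ and $\lambda=1/3$ in these two ranges, and $\lambda=3/4$ for the argmax. Two labels sampled from the classifier give a better guarantee than all of these partitions.

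## 1 Introduction

Imagine a health registry that tracks the frequencies of several hundred diagnoses. It has a small labeled archive, a large stream of unlabeled records, and a classifier that assigns a probability to each diagnosis. The frequencies change over time, while the records produced by a given diagnosis keep the same distribution. Recovering the new frequencies is the problem of quantification under prior probability shift.

Ziegler and Czyż (2023) treat this problem with a Bayesian model for a discrete output $C\in\{1,\dots,K\}$. Their consistency theorem assumes that the matrix $P(C\mid Y)$ has full rank, as do the guarantees for related point estimators (Lipton et al., 2018; Vaz et al., 2019). For a probabilistic classifier, they obtain $C$ from a partition of the simplex (their Appendix D), and they use $K$ to trade tractability against information.

The rank assumption therefore concerns both the classifier and a choice made by the analyst. *If the classifier detects every change in prevalence, which partitions are certain to do so too?* One might expect the guarantee to improve steadily as the partition records the first, second and third most probable class, and so on. It stops improving after the second.

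This paper makes three contributions.

1. We find the exact limiting worst-case information retained by the best fixed partition, in four ranges of $K$. The guarantees hold for every number of classes and all class proportions. The matching counterexamples are balanced and perfectly calibrated.
2. We obtain the sharp thresholds $3/4$, $1/2$ and $1/3$ for the full-rank assumption. At $1/3$, the number of cells required jumps from quadratic to exponential in the number of classes.
3. We show that this barrier is specific to fixed deterministic partitions, and that sampling labels from the classifier avoids it.

## 2 Discretized Quantification

The label $Y\in\mathcal Y=\{1,\dots,L\}$, where $L\ge2$, has distribution $\pi$ in the labeled population and $\pi'$ in the unlabeled one. The populations share $P(X\mid Y)$. Unmarked probabilities and expectations refer to the labeled population.

The classifier returns a vector $\eta=\tilde f(X)$ in the closed probability simplex $\Delta$. We assume that it is *calibrated*:
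$$P(Y=l\mid\eta)=\eta_l .$$
It need not be the Bayes classifier. A *model* is a distribution of $\eta$ whose mean $\pi$ has positive entries. It is *balanced* if $\pi$ is uniform.

A *rule* is a measurable map $r\colon\Delta\to\{1,\dots,K\}$, and its level sets are *cells*. We put $C=r(\eta)$ and $\varphi_{lk}=P(C=k\mid Y=l)$. The analyst observes $N$ labeled pairs $(Y_i,C_i)$ and $N'$ unlabeled outputs, the latter with distribution $\varphi^T\pi'$.

### 2.1 Measuring What Is Kept

Call $g\in\mathbb R^L$ *standardized* if $\mathbb E g_Y=0$ and $\mathbb E g_Y^2=1$. For $Z=\eta$ or $Z=C$, define the *visibility*
$$
v(Z)=\min_{g\text{ standardized}}\mathbb E\big[\mathbb E[g_Y\mid Z]^2\big]
=\inf_{\pi'\ne\pi}\frac{\chi^2\big(P_{\rm unl}(Z)\,\|\,P_{\rm lab}(Z)\big)}{\chi^2(\pi'\,\|\,\pi)} .
$$
The expressions agree because the likelihood ratio of $Z$ is $\mathbb E[\pi'_Y/\pi_Y\mid Z]$. This quantity is the smallest principal inertia component (Calmon et al., 2017), with zero components counted.

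We have $0\le v(C)\le v(\eta)\le1$. Moreover, $v(C)>0$ exactly when $\varphi$ has rank $L$. If $v(C)=0$, then distinct prevalence vectors give identically distributed data.

Visibility also controls the width of the posterior. Let $V(g)$ be the Cramér–Rao variance for $g\cdot\pi'$ when $\pi,\pi',\varphi$ are all unknown. Under the conditions of the parametric Bernstein–von Mises theorem (van der Vaart, 1998, Chapter 10), this is the variance of the normal approximation to the posterior. A standard calculation, given in Appendix A, yields the following.

**Proposition 2.1.** *Suppose that $\pi'$ and $\varphi$ have positive entries and that $\varphi$ has rank $L$. Put $w_l=\pi'_l/\pi_l$ and $c_l=w_l/N'+w_l^2/N$. Then, for some $c\in[\min_l c_l,\max_l c_l]$,*
$$
\max_{g\text{ standardized}}\Big(V(g)-\frac{\operatorname{Var}_{\rm unl}(g_Y)}{N'}\Big)=c\,\Big(\frac1{v(C)}-1\Big).
$$

The subtracted term is the variance that would remain if the missing labels were revealed.

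### 2.2 Three Rules

Fix an integer $B\ge1$. For $x\in[0,1]$, let $\hat x$ be the largest of the numbers $(i/B)^2$, $0\le i<B$, that does not exceed $x$. Let $a\ge b$ be the two largest entries of $\eta$, with ties between classes broken in any fixed way.

- The *top-one rule* reports the most probable class and $\hat a$.
- The *top-two rule* reports the two most probable classes, in order, and $\hat a,\hat b$.
- The *grid rule* reports $\lfloor LB\eta_l\rfloor$ for every $l$.

Appendix B establishes their guarantees.

**Theorem 2.2.** *In every model:*

1. *The top-one rule has $K\le LB$ and $v(C)\ge 2v(\eta)-1-10/B$.*
2. *The top-two rule has $K\le L^2B^2$ and $v(C)\ge \tfrac12(3v(\eta)-1)-10/B$.*
3. *The grid rule has $K\le(e(B+1))^L$ and $v(C)\ge v(\eta)-1/B$.*

### 2.3 Limits of Fixed Rules

The next result, proved in Appendix C, places no restriction on the shapes of the cells.

**Theorem 2.3.** *For every rule with $K\ge2$ cells, there is a balanced, finitely supported model with $\operatorname{rank}\varphi<L$ and*
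$$
v(\eta)\ \ge\ \max\Big\{\frac12-\frac{8\sqrt K}{L},\ \ \frac13-2\sqrt{\frac{\log K}{L}}\Big\}.
$$

### 2.4 Sharp Guarantees

The best guarantee available from $K$ cells is
$$
\Lambda_{L,K}(\lambda)=\sup_{r}\ \inf_{\text{models with }v(\eta)\ge\lambda}\ v(r(\eta)).
$$
We write $x_+=\max(x,0)$. The following two theorems are our main results, and their proofs are completed in Appendix D.

**Theorem 2.4.** *Fix $\lambda\in(0,1)$, and let $L\to\infty$ with $K=K(L)$. Then*
$$
\Lambda_{L,K}(\lambda)\longrightarrow
\begin{cases}
0 & \text{if } K\le L,\\[2pt]
(2\lambda-1)_+ & \text{if } K/L\to\infty\text{ and }K/L^2\to0,\\[2pt]
\tfrac12(3\lambda-1)_+ & \text{if } K/L^2\to\infty\text{ and }(\log K)/L\to0,\\[2pt]
\lambda & \text{if }(\log K)/L\to\infty .
\end{cases}
$$
*The limits are unchanged if the infimum is restricted to balanced models, or to models with a Lebesgue density.*

**Theorem 2.5.** *The full-rank assumption has the following thresholds.*

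1. *The argmax rule gives rank $L$ whenever $v(\eta)>3/4$. For every $\lambda<3/4$, there are an $L$ and a balanced model, with no ties for the maximum, in which $v(\eta)\ge\lambda$ and the argmax gives rank less than $L$.*
2. *The rule that reports $l$ if $\eta_l>1/2$, and abstains if there is no such class, has $L+1$ cells and gives rank $L$ whenever $v(\eta)>1/2$. No sequence of rules with $o(L^2)$ cells achieves a smaller constant.*
3. *The top-two rule gives rank $L$ whenever $v(\eta)>1/3+7/B$. For $0<\lambda<1/3$, any rule that gives rank $L$ whenever $v(\eta)\ge\lambda$ has*
$$K\ge\exp\big(L(1/3-\lambda)^2/4\big).$$

The exponential order in the last statement is attained by the grid rule with $B>1/\lambda$.

### 2.5 Sampling Labels

The discrete model also applies to randomized outputs. Draw $j$ labels independently from $\eta$, and let $C$ be their multiset, so that $K=\binom{L+j-1}{j}$. In Appendix E we prove:

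**Proposition 2.6.** *If $v(\eta)\ge\lambda$, then $j$ sampled labels give*
$$v(C)\ge\frac{j\lambda^2}{1+(j-1)\lambda}.$$

For $j=2$ and $0<\lambda<1$, this bound is positive and exceeds $(3\lambda-1)/2$ by $(1-\lambda)^2/(2+2\lambda)$. Hence, for large $L$, a randomized map with $L(L+1)/2$ outputs has a strictly better guarantee than every fixed partition with $e^{o(L)}$ cells.

## 3 Worked Examples

### 3.1 Symmetric Errors

Suppose that the classes are balanced, and that a predicted label is correct with probability $q$ and otherwise uniform over the wrong classes. Its visibility is $((Lq-1)/(L-1))^2$. The default experimental setting of Ziegler and Czyż, $L=5$ and $q=0.85$, gives about $0.66$. For large $L$, visibilities $3/4$, $1/2$ and $1/3$ correspond to accuracies of about $0.87$, $0.71$ and $0.58$. On this scale, the classifiers in our counterexamples are quite informative.

### 3.2 Two Families of Classes

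Split equally frequent classes into two families of the same size. With probability $2/3$, the classifier narrows the label down to a uniformly random pair containing one class from each family. With probability $1/3$, it identifies only the family. This model has visibility $1/3$.

The pairs reveal shifts within each family. A uniform transfer of prevalence between the families leaves their distribution unchanged, so only the two diffuse outputs reveal it. If a rule puts those outputs in one cell, the transfer becomes undetectable. There are exponentially many nearly disjoint candidates for the families, and a rule with fewer cells must merge two of them.

### 3.3 A Truncated Interface

Let $L=1000$. Suppose that an interface returns the $20$ most probable classes with their exact probabilities, breaking ties by index. Take two sets $S,S'$ of size $510$ with intersection $\{1,\dots,20\}$. The uniform vectors on $S$ and $S'$ produce the same report.

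Lemma C.2 gives a balanced model with $v(\eta)\ge49/153>0.32$. In this model, the total prevalence of $S\setminus S'$ can take any value in $(0,0.98)$ without changing the distribution of the reports. A single sampled label gives $v(C)>0.10$.

## 4 Connections to Prior Work

The discrete Bayesian model and the partitions studied here are those of Ziegler and Czyż (2023). They compare several discretizations numerically for a mixture of two Gaussians.

The closest theoretical work is that of Garg et al. (2020). For a calibrated classifier, they show that identifiability is equivalent to invertibility of $\mathbb E[\eta\eta^T]$, and to invertibility of the confusion matrix of one sampled label. This is the qualitative content of Proposition 2.6 for $j=1$. They also explain the inefficiency of confusion-matrix methods by the decrease of a smallest eigenvalue under coarsening. We determine how large the decrease of the normalized eigenvalue can be, optimized over all fixed partitions. We know of no earlier sharp bound for this problem.

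Kurbucz (2026) computes the distortion of a downstream regression when calibrated probabilities are replaced by a given coarsening. Anshumann et al. (2025) show that keeping the largest probabilities biases knowledge distillation, and they propose sampling instead. Both study the bias of particular procedures. Theorem 2.3 exhibits a loss that no later correction can repair.

Information-preserving quantization has been studied for binary labels by Bhatt et al. (2021) and Pensia et al. (2022), whose quantizers are chosen with the distributions known. Barnes et al. (2020) bound the trace of the Fisher information available from a quantized sample. Here one rule must serve every model and every direction of shift.

Two of our tools are classical. The selection of nearly disjoint sets is a Gilbert–Varshamov argument. Proposition 2.6 uses the variance calculation behind Maurey's sampling lemma and the Spearman–Brown formula.

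## 5 Discussion

Among fixed partitions of subexponential size, the top-two rule has the optimal limiting guarantee. Further classes can help in a particular model, but they do not improve the worst case. When the visibility may be below $1/3$, sampled labels preserve identifiability and can be passed to the same Bayesian model.

The results have three limitations. First, the positive guarantees require calibration of the whole probability vector. Second, we have not determined $\Lambda_{L,K}$ in the transition windows where $K$ is of order $L$ or $L^2$, or where $\log K$ is of order $L$.

Third, the impossibility results do not cover partitions fitted to the model. For finitely many atomless distributions, any randomized map with finitely many outputs has a deterministic counterpart with the same output distributions (Dvoretzky et al., 1951). So, when $\eta$ is atomless, some fitted partition matches Proposition 2.6. Whether the clustering of predictions suggested by Ziegler and Czyż finds a comparably good partition remains open.

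### 5.1 Societal Impact

In Section 3.2, all evidence of a shift between the families lies in the least confident predictions. A monitoring system that pools such predictions can miss a large change in the population, even though its classifier is calibrated. The conditioning of $P(C\mid Y)$ should therefore be examined after discretization.

## Appendix A. Derivation of the Variance Formula

The number $V(g)$ is the least variance of a statistic whose expectation has the same gradient as $g\cdot\pi'$ at the true parameter. The minimum is attained by a linear combination of scores. It therefore suffices to consider
$$T=\frac1N\sum_i\psi(Y_i,C_i)+\frac1{N'}\sum_jh(C'_j),$$
for which
$$\mathbb ET=\sum_{l,k}\varphi_{lk}\big(\pi_l\psi(l,k)+\pi'_lh(k)\big).$$

Matching derivatives along the simplices gives three conditions:

- $\mathbb E[h(C)\mid Y=l]-g_l$ is constant in $l$;
- $\pi_l\psi(l,k)+\pi'_lh(k)$ is constant in $k$;
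- $\mathbb E[\psi(l,C)\mid Y=l]$ is constant in $l$.

Up to additive constants, they say that $\mathbb E[h(C)\mid Y=l]=g_l$ and $\psi(l,k)=-w_l(h(k)-g_l)$. Minimizing over such $h$,
$$V(g)-\frac{\operatorname{Var}_{\rm unl}(g_Y)}{N'}=\min_h\sum_l c_l\,\pi_l\operatorname{Var}(h(C)\mid Y=l).$$

For standardized $g$, the sum without the factors $c_l$ equals $\mathbb Eh(C)^2-1$. Let $Ug=\mathbb E[g_Y\mid C]$, viewed as an operator between the $L^2$ spaces of $Y$ and $C$. The constraint is $U^*h=g$, so the least value of $\mathbb Eh(C)^2$ is $\langle g,(U^*U)^{-1}g\rangle$. Its maximum over standardized $g$ is $1/v(C)$. Bounding the $c_l$ by their minimum and maximum proves Proposition 2.1. ∎

## Appendix B. Proof of the Guarantees

For $\eta\in\Delta$ and $g\in\mathbb R^L$, write
$$m=\sum_l\eta_lg_l,\qquad W=\sum_l\eta_lg_l^2,\qquad D=\sum_l\eta_l^2g_l^2 .$$
The proof rests on two pointwise inequalities.

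**Lemma B.1.** *Order the classes so that $a=\eta_1\ge b=\eta_2\ge\eta_l$ for all $l>2$. Put*
$$t_1=(2a-1)_+\,g_1,\qquad t_2=ag_1+\tfrac b2(g_2-g_1).$$
*Then*
$$2mt_1-t_1^2\ge2D-W,\qquad 2mt_2-t_2^2\ge D+\tfrac12(m^2-W).$$

*Proof.* If $a\le1/2$, then $t_1=0$ and $2D\le W$. Otherwise put $c=2a-1$. For $l>1$ we have $\eta_l\le1-a$, so $1-2\eta_l\ge c$. Using $a-c=\sum_{l>1}\eta_l$, we obtain
$$
\begin{aligned}
W-2D+2mt_1-t_1^2
&\ge c\Big((a-c)g_1^2+2g_1\sum_{l>1}\eta_lg_l+\sum_{l>1}\eta_lg_l^2\Big)\\
&=c\sum_{l>1}\eta_l(g_l+g_1)^2\ \ge\ 0 .
\end{aligned}
$$

For the second inequality, put $d=1-a-b$ and $R=\sum_{l>2}\eta_lg_l$. We claim that
$$
\begin{aligned}
W-2D-m^2+4mt_2-2t_2^2
={}&\Big(d\sum_{l>2}\eta_lg_l^2-R^2\Big)\\
&+\sum_{l>2}\eta_l\big[2(b-\eta_l)g_l^2+(a-b)(g_l+g_1)^2\big]\\
&+bd\,(g_1^2+g_2^2)+\tfrac12b(2a-b)(g_1+g_2)^2 .
\end{aligned}\tag{1}
$$
The first line on the right is nonnegative by Cauchy–Schwarz. The other two are nonnegative by the ordering of the classes. So (1) implies the inequality.

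To verify (1), put $H=ag_1+bg_2$ and $z=(a-b)g_1$. Then $m=H+R$ and $2t_2=H+z$, which gives
$$-m^2+4mt_2-2t_2^2=-R^2+2Rz+\tfrac12H^2+Hz-\tfrac12z^2 .$$
In $W-2D=\sum_l\eta_l(1-2\eta_l)g_l^2$, substitute
$$1-2\eta_l=d+2(b-\eta_l)+(a-b)\qquad(l>2).$$
After the first two lines on the right of (1) are subtracted, what remains is
$$a(1-2a)g_1^2+b(1-2b)g_2^2-(a-b)d\,g_1^2+\tfrac12H^2+Hz-\tfrac12z^2 .$$
Here $g_1^2$ and $g_2^2$ both have coefficient $bd+b(2a-b)/2$, and $g_1g_2$ has coefficient $b(2a-b)$. This is the third line. ∎

**Proof of Theorem 2.2.** Let $\lambda=v(\eta)$. Splitting a vector into constant and centered parts shows that $\mathbb E(\eta\cdot g)^2\ge\lambda\,\mathbb Eg_Y^2$ for every $g\in\mathbb R^L$. For the coordinate vector $g=e_l$, this says
$$\mathbb E\eta_l^2\ge\lambda\pi_l .\tag{2}$$

Now fix a standardized $g$. Then $\mathbb EW=1$ and $\lambda\le\mathbb Em^2\le1$, while (2) gives $\mathbb ED\ge\lambda$. For every function $\hat t$ of $C$, calibration gives
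$$\mathbb E\big[\mathbb E[g_Y\mid C]^2\big]\ge\mathbb E[2g_Y\hat t-\hat t^2]=\mathbb Em^2-\mathbb E(m-\hat t)^2 .\tag{3}$$

*The top rules.* The cell counts are immediate. Taking expectations in Lemma B.1,
$$\mathbb Em^2-\mathbb E(m-t_1)^2\ge2\lambda-1,\qquad \mathbb Em^2-\mathbb E(m-t_2)^2\ge\tfrac12(3\lambda-1).$$
We may assume that the bound claimed for the top-$i$ rule is positive. Then $B>10$ and $\mathbb E(m-t_i)^2\le1$.

Define $\hat t_i$ by replacing $a,b$ with $\hat a,\hat b$ in $t_i$. It is a function of the rule's output. Since $0\le x-\hat x\le2\sqrt x/B$,
$$|t_1-\hat t_1|\le\frac{4\sqrt a\,|g_1|}{B},\qquad |t_2-\hat t_2|\le\frac{2\sqrt a\,|g_1|+\sqrt b\,|g_2|}{B}.$$
Both are at most $4\sqrt W/B$. The triangle inequality in $L^2$ gives
$$\mathbb E(m-\hat t_i)^2-\mathbb E(m-t_i)^2\le\frac8B+\frac{16}{B^2}\le\frac{10}B .$$
Parts 1 and 2 now follow from (3).

*The grid rule.* Its output is a nonnegative integer vector with sum at most $LB$. Hence $K\le\binom{LB+L}{L}\le(e(B+1))^L$. Put $\epsilon_l=\eta_l-\lfloor LB\eta_l\rfloor/(LB)$, so that $0\le\epsilon_l\le\eta_l$ and $\sum_l\epsilon_l\le1/B$. The variable $\hat t=m-\epsilon\cdot g$ is a function of $C$. Cauchy–Schwarz gives $(m-\hat t)^2\le W/B$, and (3) proves part 3. ∎

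## Appendix C. Construction of Non-Identifiable Models

We describe a balanced model by a finite list of nonzero vectors $z\ge0$ whose sum is the all-ones vector $\mathbf 1$. Writing $|z|=\sum_lz_l$, the classifier outputs $z/|z|$ with probability $|z|/L$. Then
$$v(\eta)=\min_{0\ne g\perp\mathbf 1}\frac{Q(g)}{\|g\|^2},\qquad Q(g)=\sum_z\frac{(z\cdot g)^2}{|z|},\tag{4}$$
where the norm is Euclidean. The $k$th column of $\varphi$ is the sum of those $z$ with $r(z/|z|)=k$. Formula (4), applied to the nonzero columns, gives $v(C)$.

To *pad* a list whose sum is at most $\mathbf 1$ is to add the multiples of coordinate vectors needed to reach $\mathbf 1$. We write $u_S=\mathbf 1_S/|S|$ for the uniform vector on $S\subseteq\mathcal Y$.

**Lemma C.1.** *For every rule with $L\ge16\sqrt K$, there is a balanced model with $\operatorname{rank}\varphi<L$ and $v(\eta)\ge1/2-8\sqrt K/L$.*

*Proof.* Color each edge $\{i,l\}$ of the complete graph on $\mathcal Y$ by $r(u_{\{i,l\}})$. Let $d_k(i)$ be the degree of $i$ in color $k$, and let $E_k$ be the number of edges of that color. Put $M=\lfloor L/(2\sqrt K)\rfloor$.

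For each $k$, assign ranks $\rho_k(i)\in\{0,\dots,L-1\}$ in order of decreasing degree. At most $M^2/2$ edges have both ranks below $M$, so
$$
\sum_{i<i'}\min\{d_k(i),d_k(i')\}=\sum_i\rho_k(i)d_k(i)
=\sum_{\{i,l\}\text{ of color }k}\big(\rho_k(i)+\rho_k(l)\big)\ge M\Big(E_k-\frac{M^2}2\Big).
$$
Sum over $k$ and use $KM^2\le L^2/4\le\binom L2$. It follows that some pair $i\ne i'$ satisfies
$$\sum_k\min\{d_k(i),d_k(i')\}\ge M/2 .$$

Deleting the edge $\{i,i'\}$ lowers this sum by one. Call its new value $n$. Then
$$n\ge \frac{L}{4\sqrt K}-\frac32\ge\frac L{8\sqrt K}\ge2 .$$
There are distinct $l_1,\dots,l_n$ and distinct $l'_1,\dots,l'_n$, all outside $\{i,i'\}$, such that $\{i,l_j\}$ and $\{i',l'_j\}$ have the same color for each $j$. Take the vectors
$$\frac{e_i+e_{l_j}}n,\qquad\frac{e_{i'}+e_{l'_j}}n\qquad(1\le j\le n),$$
and pad. Rows $i$ and $i'$ of $\varphi$ are equal.

Each listed vector contributes a term $(x+y)^2/(2n)$ to $Q(g)$, where $x$ is $g_i$ or $g_{i'}$. Apply
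$$(x+y)^2\ge(1-2/n)x^2-(n/2-1)y^2 .$$
In the resulting lower bound, $g_i^2$ and $g_{i'}^2$ have coefficient $1/2-1/n$. Every other class occurs in at most two listed vectors. Including padding, its coefficient is at least
$$1-\frac2n-\frac{n/2-1}{n}=\frac12-\frac1n .$$
Thus $v(\eta)\ge1/2-1/n$. ∎

**Lemma C.2.** *Suppose that $S\ne S'$, $|S|=|S'|=s$ and $r(u_S)=r(u_{S'})$. Put $A=S\setminus S'$, $A'=S'\setminus S$ and $n=|A|$. There is a balanced model with*
$$v(\eta)\ge\frac n{3s},\qquad\varphi^T(\mathbf 1_A-\mathbf 1_{A'})=0 .$$

*Proof.* Take the vectors
$$\tfrac13\mathbf 1_S,\qquad\tfrac13\mathbf 1_{S'},\qquad\tfrac2{3n}(e_l+e_{l'})\quad(l\in A,\ l'\in A'),$$
and pad. Classes in $A\cup A'$ need no padding, and every other class receives at least $1/3$.

The inner products of $\mathbf 1_A-\mathbf 1_{A'}$ with the first two vectors are $n/3$ and $-n/3$. Its inner product with every other vector is zero. Since the first two vectors share a cell, it is orthogonal to every column of $\varphi$.

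For arbitrary $g$, let $x$ and $x'$ be its averages on $A$ and $A'$. The pair vectors contribute
$$\frac13\sum_{l\in A\cup A'}g_l^2+\frac{2n}3xx'\ \ge\ \frac13\sum_{l\in A\cup A'}g_l^2-\frac n6(x-x')^2$$
to $Q(g)$. The first two vectors contribute
$$\frac s3\big[(u_S\cdot g)^2+(u_{S'}\cdot g)^2\big]\ \ge\ \frac s6\big((u_S-u_{S'})\cdot g\big)^2=\frac{n^2}{6s}(x-x')^2 .$$
Add the padding and use $n(x-x')^2\le2\|g\|^2$. This gives
$$Q(g)\ge\frac13\|g\|^2-\frac n6\Big(1-\frac ns\Big)(x-x')^2\ge\frac n{3s}\|g\|^2 .\qquad∎$$

**Proof of Theorem 2.3.** A nonpositive bound is met by the constant classifier $\eta=u_{\mathcal Y}$. Lemma C.1 therefore gives the first bound. For the second, we may assume that $\delta=6\sqrt{(\log K)/L}<1$.

Put $q=\lceil e^2/\delta\rceil$. Then $q\le9/\delta\le L$, so $s=\lfloor L/q\rfloor\ge\delta L/18$. Choose $s$ disjoint blocks of $q$ classes, and consider the $q^s$ sets formed by taking one class from each block. Some cell contains $u_S$ for at least a fraction $1/K$ of these sets. Fix one such $S$.

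For a uniformly random set $S'$ in the family, $|S\cap S'|$ is binomial with parameters $s$ and $1/q$. The Chernoff bound gives
$$P(|S\cap S'|\ge\delta s)\le\Big(\frac e{q\delta}\Big)^{\delta s}\le e^{-\delta^2L/18}=K^{-2}<\frac1K .$$
Hence the same cell contains some $u_{S'}$ with $|S\cap S'|<\delta s$. Lemma C.2 gives a rank-deficient model with $v(\eta)\ge(1-\delta)/3$. ∎

## Appendix D. Proof of the Sharp Guarantees

### D.1 Proof of Theorem 2.4

**The last three ranges.** The lower bounds follow from Theorem 2.2 with, respectively,
$$B=\lfloor K/L\rfloor,\qquad B=\lfloor\sqrt K/L\rfloor,\qquad B=\lfloor K^{1/L}/e\rfloor-1 .$$

For the upper bounds, fix a rule. Suppose that a list gives $v(\eta)\ge\theta$, where $0\le\theta<1$, and that $\varphi^Tg=0$ for some $g\ne0$. The rows of $\varphi$ sum to one, so $g\perp\mathbf 1$. Put
$$p=\frac{(\lambda-\theta)_+}{1-\theta}.$$
Multiply the list by $1-p$ and add $pe_1,\dots,pe_L$. By (4), the new model has $v(\eta)\ge(1-p)\theta+p\ge\lambda$.

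Let $J_k=\{l:r(e_l)=k\}$. The new $k$th column has inner product $p\sum_{l\in J_k}g_l$ with $g$, and its entries sum to at least $p|J_k|$. By Cauchy–Schwarz, its term in (4) is at most $p\sum_{l\in J_k}g_l^2$. Thus $v(C)\le p$.

Theorem 2.3 supplies $\theta\to1/2$ in the second range and $\theta\to1/3$ in the third, uniformly over rules. The constant classifier supplies $\theta=0$ in the fourth. These values give the stated limits.

**The range $K\le L$.** If two vertices $e_l$ share a cell, then the balanced perfect classifier has $v(\eta)=1$ and $v(C)=0$. Otherwise the vertices occupy all the cells, and $u_{\mathcal Y}$ shares a cell with one of them, say $e_1$. The list
$$\lambda e_1,\ \dots,\ \lambda e_L,\ (1-\lambda)\mathbf 1$$
has $v(\eta)=\lambda$. Testing (4) for $C$ with $g=e_1-u_{\mathcal Y}$ gives
$$v(C)\le\frac{\lambda^2(1-1/L)}{\lambda+(1-\lambda)L}+\frac\lambda L\le\frac{\lambda}{(1-\lambda)L}\longrightarrow0 .$$

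**Restricted models.** All the models used above are balanced and supported on the finitely many points $u_S$. To obtain densities, assign to each $u_S$ a cell that has positive Lebesgue measure in every neighborhood of it. Such a cell exists because there are finitely many cells.

Run the constructions with this assignment in place of $r$. Then spread each atom uniformly over the part of its assigned cell within distance $\epsilon$. As $\epsilon\to0$, the quantities $\mathbb E\eta$, $\mathbb E[\eta\eta^T]$ and $P(Y=l,C=k)$ converge, while $P(C=k)$ stays fixed. Both visibilities therefore converge. Starting with a slightly larger $\lambda$, and using continuity of the four limits in $\lambda$, completes the proof. ∎

### D.2 Proof of Theorem 2.5

Part 3 follows from Theorems 2.2 and 2.3. The latter also gives the sharpness in part 2.

**Abstention.** If $v(\eta)>1/2$, then (2) gives $\mathbb E\eta_l^2>\frac12\mathbb E\eta_l$. Each event $\{\eta_l>1/2\}$ therefore has positive probability. Given this event, $Y=l$ has probability greater than $1/2$. The square matrix $\big(P(Y=l,C=k)\big)_{l,k\le L}$ is thus strictly diagonally dominant by columns, and $\varphi$ has rank $L$.

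**The argmax above $3/4$.** If $C\ne l$, then $\eta_l\le1/2$. By (2), $\mathbb E[\eta_l\mid Y=l]\ge v(\eta)$. Markov's inequality gives
$$P(C\ne l\mid Y=l)\le2(1-v(\eta))<\tfrac12 .$$
So $\varphi$ is strictly diagonally dominant by rows.

**The argmax below $3/4$.** Let the classes be the vertices of a rooted $M$-ary tree of odd depth $n$. Choose $1/2<\rho<\rho'<1$, and define $\gamma$ by
$$\frac\gamma{1-\gamma}=\Big(\frac{1-\rho}\rho\Big)^n .$$
For each parent $i$ and child $l$, take the vector $(\rho e_i+\rho'e_l)/M$. Also take
$$z^*=\gamma\Big(2e_{\rm root}+\sum_{l\text{ a leaf}}e_l\Big).$$
Each class has used mass at most $\rho+\rho'/M+2\gamma$. This is below one for large $M$ and $n$, so we can pad.

Every vector has a unique largest coordinate. An internal vertex is reported as each of its children with probability $\rho/M$, and is otherwise reported correctly. A leaf is reported as the root with probability $\gamma$, and is otherwise reported correctly.

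Let $g$ take the value $x_j$ at depth $j$, where
$$x_j=\Big(\frac{-\rho}{M(1-\rho)}\Big)^j\quad(0\le j<n),\qquad x_n=\frac{-\rho}{M(1-\gamma)}\,x_{n-1}.$$
By construction, $(\varphi^Tg)_k=0$ at every vertex $k$ other than the root. At the root, since $n$ is odd,
$$(\varphi^Tg)_{\rm root}=(1-\rho)+\gamma M^nx_n=(1-\rho)\Big[1-\frac\gamma{1-\gamma}\Big(\frac\rho{1-\rho}\Big)^n\Big]=0 .$$
Hence $\varphi$ is singular.

It remains to bound the visibility. For arbitrary $g$,
$$\|g\|^2-Q(g)=\sum_z\Big(\sum_lz_lg_l^2-\frac{(z\cdot g)^2}{|z|}\Big).$$
Padding contributes zero, and $z^*$ contributes at most $2\gamma\|g\|^2$. A tree edge contributes
$$\frac{\rho\rho'}{M(\rho+\rho')}(g_i-g_l)^2\le\frac{\rho'}{2M}\Big[(1+M^{-1/2})g_i^2+(1+M^{1/2})g_l^2\Big].$$
Each vertex is a parent at most $M$ times and a child at most once. Therefore
$$v(\eta)\ge1-\frac{\rho'}2\big(1+M^{-1/2}\big)^2-2\gamma .$$
Take $\rho$ and $\rho'$ close to $1/2$, and then take $M$ and $n$ large. The right side comes arbitrarily close to $3/4$. ∎

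## Appendix E. Proof of the Sampling Bound

Fix a standardized $g$, and put $x=\mathbb E(\eta\cdot g)^2\ge\lambda$. Let $T$ be the average of $g$ over the $j$ sampled labels, which is a function of $C$. Given $\eta$, these labels and $Y$ are independent with distribution $\eta$. Hence
$$\mathbb E[g_YT]=x,\qquad\mathbb ET^2=x+\frac{1-x}j .$$
By Cauchy–Schwarz,
$$\mathbb E\big[\mathbb E[g_Y\mid C]^2\big]\ge\frac{x^2}{\mathbb ET^2}=\frac{jx^2}{1+(j-1)x}.$$
The last expression increases with $x$, which proves Proposition 2.6. ∎
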